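# Online Probe Allocation with Few Routes for Classical and Quantum Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with $L$ links can be identified from $L$ probing routes, and probe allocation is usually optimized over such a basis. We ask how many distinct routes are needed for statistical efficiency. We compare policies that use at most $\beta L$ distinct routes with the A-optimal allocation over all admissible routes, and determine the worst-case ratio as $L\to\infty$. If the link parameters are known, the ratio is $\beta/(\beta-1)$ for $\beta>1$. If they must be learned online, it is $(\beta-1)/(\beta-2)$ for $\beta>2$ and unbounded for $\beta\le2$. Learning therefore costs exactly one extra basis, however long the horizon. The best single basis can lose a factor $\Omega(\sqrt L/\log L)$, even with identical links. On every tree, in contrast, the greedy basis of most reliable routes is within an absolute constant of optimal. The results hold for classical loss networks and quantum bit-flip networks.

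## I. Introduction

Network tomography estimates link parameters from probes sent along routes. Wang et al. [1] treat the allocation of these probes as an online learning problem. Their algorithm OPAL receives a probe set $\mathcal M$, and its regret is measured against the best allocation on $\mathcal M$. In their unicast case study, $\mathcal M$ is a *basis*: it has as many routes as the network has links.

Networks usually offer many more routes than links. Keeping $\mathcal M$ small is reasonable, since every route in use needs forwarding rules or a calibrated optical path. It also has a statistical price. Let $F(\mu;\phi_T)$ be the A-optimality criterion reached after $T$ probes, $V_{\mathcal M}$ its optimum on $\mathcal M$, and $V$ its optimum over all admissible routes. Then
$$F(\mu;\phi_T)-V=\big[F(\mu;\phi_T)-V_{\mathcal M}\big]+\big[V_{\mathcal M}-V\big].$$
The first bracket is the regret studied in [1]. The second does not decrease with $T$. This raises our question: *how close to $V$ can an online policy come if it may use only $M$ distinct routes in total?*

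Two features make lower bounds difficult. First, the policy controls both the routes and their probing frequencies, so a hard network must defeat every subset under every weighting. Second, a route opened for learning might also serve for estimation. A sharp bound must show that almost none of these routes can be reused.

### A. Contributions

▶ We determine the optimal online ratio (Theorem 4). With $M=\lfloor\beta L\rfloor$, it converges to $(\beta-1)/(\beta-2)$ for $\beta>2$ and diverges otherwise. A policy that learns on one basis and then abandons it attains the limit.

▶ We determine the ratio for known parameters (Theorem 3). It is $(1+o(1))M/(M-L)$ whenever $M-L\gg\sqrt L\log L$. The upper bound is the rounding theorem of [7]. The new part is that optimizing the frequencies freely cannot improve it.

▶ We show that one basis suffices on trees (Theorem 5). The greedy basis loses at most an absolute constant, for every tree and all link parameters. The basis, an allocation on it, and a constant-factor estimate of $V$ can be computed in $O(L)$ operations.

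▶ We transfer these results to unicast probes in quantum bit-flip networks (Section VI).

### B. Related Works

He et al. [2] derive the optimal allocation on a basis and treat larger route sets heuristically. Ma et al. [3] construct identifying bases, and NetQuest [4] selects routes by Bayesian design. Amjad et al. [5] find empirically that A-optimal probing of all routes outperforms even probing of a pivoted basis. The online guarantees in [1], [6] concern a given probe set. To our knowledge, online design with a budget on distinct probes has not been analyzed.

The closest result is due to Nikolov, Singh and Tantipongpipat [7]. They prove that the integrality gap of A-optimal design with $n$ runs in dimension $L$ is exactly $n/(n-L+1)$. Their lower bound restricts frequencies to multiples of $1/n$, so it does not apply when only the support is limited. Fampa and Lee [8] give approximation guarantees for the related problem of row-sparse generalized inverses. Srivastava and Trevisan [9] prove lower bounds with free weights for spectral sparsification, a different objective.

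Our proofs adapt the barrier potential of Batson, Spielman and Srivastava [10] and its randomized form in [11]. Those works show that a matrix is well conditioned, whereas we need the opposite conclusion. Conditioning a Gaussian prior on adaptive linear queries is standard in information-based complexity [12]. Dress, Huber and Steel [13] study the matroid of routes in a tree, and our greedy basis is related to their triplet covers.

## II. Modeling and Formulation

### A. Unicast Loss Tomography

A *network* is a graph with $L$ links, parallel links allowed, together with a set $\mathcal P$ of admissible simple paths, called *routes*. We assume that their incidence vectors $q_m\in\{0,1\}^L$ span $\mathbb R^L$.

Link $\ell$ delivers a probe with probability $\mu_\ell\in(0,1)$, independently across links and time. Put $\theta_\ell=-\log\mu_\ell$ and call $q_m^\top\theta$ the *length* of route $m$. A probe on $m$ succeeds with probability $e^{-q_m^\top\theta}$.

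### B. Preliminaries of Optimal Experimental Design

An allocation $\phi$ is a probability vector on $\mathcal P$. The A-optimality criterion is the trace of the inverse Fisher information for $\mu$:
$$F(\mu;\phi)=\operatorname{tr}\big(DJ(\phi)^{-1}D\big),\qquad J(\phi)=\sum_m\frac{\phi_m}{c_m}q_mq_m^\top,\qquad c_m=e^{q_m^\top\theta}-1,\tag{1}$$
where $D=\operatorname{diag}(\mu)$. We set $F=\infty$ if $J$ is singular. Let $V_{\mathcal M}(\mu)$ be the minimum over allocations supported on $\mathcal M$, and let $V=V_{\mathcal P}$.

Call a family of vectors $h_m\in\mathbb R^L$ a *representation* if $\sum_mh_mq_m^\top=D$. By the Gauss–Markov theorem, $F(\mu;\phi)$ is the minimum of $\sum_mc_m\|h_m\|^2/\phi_m$ over representations. Minimizing over $\phi$ by Cauchy–Schwarz gives the classical formula of Elfving [14]:
$$\sqrt{V_{\mathcal M}}=\min\Big\{\sum_{m\in\mathcal M}\sqrt{c_m}\,\|h_m\|:\ \sum_{m\in\mathcal M}h_mq_m^\top=D\Big\}.\tag{2}$$

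**Lemma 1** ([7, Corollary 1.6]). *For every integer $n\ge L$, some allocation with entries in $\frac1n\mathbb Z$ has $F\le\frac{n}{n-L+1}V$.*

*Proof.* Draw $n$ routes independently from an optimal $\phi^*$, and let $A$ be the sum of their matrices $q_mq_m^\top/c_m$. By Cauchy–Binet, the mean of a principal minor of $A$ of order $r$ is $n!/(n-r)!$ times the same minor of $J(\phi^*)$. Taking $r=L$ and $r=L-1$ gives
$$\mathbb E\operatorname{tr}(D\operatorname{adj}(A)D)=\frac{V}{n-L+1}\,\mathbb E\det A.$$
The trace on the left is always nonnegative. Hence some nonsingular outcome has $\operatorname{tr}(DA^{-1}D)\le V/(n-L+1)$. Its empirical allocation has $J=A/n$. ∎

### C. Route Budget and Objective Formulation

An *$M$-route policy* knows the network and the horizon $T$, but not $\mu$. It chooses probes adaptively, may randomize, and uses at most $M$ distinct routes in each run. Let $\phi_T$ be its empirical allocation. With the outer suprema taken over networks with $L$ links, define
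$$\rho_{\rm off}(L,M)=\sup_{\text{network}}\ \sup_\mu\ \min_{|\mathcal M|\le M}\frac{V_{\mathcal M}(\mu)}{V(\mu)},$$
$$\rho_{\rm on}(L,M)=\sup_{\text{network}}\ \inf_{M\text{-route policy}}\ \sup_\mu\ \limsup_{T\to\infty}\frac{\mathbb E F(\mu;\phi_T)}{V(\mu)}.$$
Both are nonincreasing in $M$. Since $T\to\infty$, they ignore every vanishing regret term.

## III. Reroute: An Online Algorithm with a Route Budget

**Algorithm 1: Reroute** (input: $M\ge2L$ and $T$)

1. *Pilot phase.* Choose any basis, with measurement matrix $Q$. Probe each of its routes $\lceil\sqrt T\rceil$ times, obtaining success frequencies $\hat\nu$.
2. Set $\hat\theta=-Q^{-1}\log\hat\nu$. If this is not in $(0,\infty)^L$, use $\hat\theta=\mathbf 1$. Let $\hat\mu=e^{-\hat\theta}$.
3. Let $\hat\phi$ be an allocation from Lemma 1 for $\hat\mu$ and $n=M-L$.
4. *Main phase.* In the remaining $T'$ rounds, probe only the support of $\hat\phi$, giving route $m$ at least $\lfloor\hat\phi_mT'\rfloor$ probes.

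Reroute uses at most $M$ routes. Fix $\mu$ and $\delta>0$. On a neighborhood of $\mu$, every $c_m$ and every $D_{\ell\ell}^2$ changes by a factor of at most $1+\delta$. So $F(\cdot;\phi)$ changes by a factor of at most $(1+\delta)^2$, for all $\phi$ at once. If $\hat\mu$ lies in this neighborhood, then
$$F(\mu;\hat\phi)\le(1+\delta)^4\frac{n}{n-L+1}V(\mu).$$
Moreover, $\phi_T\ge(1-o(1))\hat\phi$ entrywise. By Hoeffding's inequality, $\hat\mu$ misses the neighborhood with probability $e^{-\Omega(\sqrt T)}$. In that case the pilot phase still ensures $F(\mu;\phi_T)=O(\sqrt T)$. Therefore
$$\rho_{\rm on}(L,M)\le\frac{M-L}{M-2L+1}.\tag{3}$$

## IV. Analysis

### A. A Condition on Random Probes

Both lower bounds use random routes. After normalization, their incidence vectors satisfy the following condition, in which $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

**Condition 1** (Isotropy and concentration). The random vector $v\in\mathbb R^d$ has $\mathbb Evv^\top=I$. For some $K$ and every $d\times d$ matrix $A$,
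$$\big\|\,\|Av\|-\|A\|_F\big\|_{\psi_2}\le K\|A\|.$$

**Lemma 2.** *For $\varepsilon\in(0,1/4)$ and $K$, there is $C_0$ with the following property. Let $d\ge2$ and $n=d+s$, where $C_0\sqrt d\log d\le s\le d/\varepsilon$. Put $\lambda=\varepsilon s^2/(2n^2)$. Let $v_1,\dots,v_N$ be independent copies of a vector satisfying Condition 1, where $n\le N\le d^2$. With probability at least $1-e^{-d}$,*
$$\operatorname{tr}\Big(\sum_t\psi_tv_tv_t^\top+\lambda I\Big)^{-1}\ge(1-3\varepsilon)\frac{dn}{s}\tag{4}$$
*holds for every $\psi\ge0$ with $\sum_t\psi_t\le1$ and at most $n$ nonzero entries.*

The quantity $dn/s$ is the Marchenko–Pastur value for $n$ random vectors with equal weights. The lemma says that selection and reweighting gain almost nothing over it. Its proof is in Appendix A.

### B. Optimal Ratios

**Theorem 3** (Known parameters). *For all $M\ge L$, $\rho_{\rm off}(L,M)\le M/(M-L+1)$. For every $\delta\in(0,1)$ there is $C_\delta$ such that*
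$$\rho_{\rm off}(L,M)\ge(1-\delta)\frac{M}{M-L}$$
*whenever $L\ge C_\delta$ and $M\ge L+C_\delta\sqrt L\log L$. In particular, $\rho_{\rm off}(L,L)=\Omega(\sqrt L/\log L)$. The lower bounds hold with all $\mu_\ell$ equal.*

**Theorem 4** (Unknown parameters). *For every fixed $\beta\ge1$,*
$$\lim_{L\to\infty}\rho_{\rm on}(L,\lfloor\beta L\rfloor)=\begin{cases}\dfrac{\beta-1}{\beta-2},&\beta>2,\\[6pt]\infty,&\beta\le2.\end{cases}$$

**Implications of Theorems 3 and 4.** *First*, the online curve is the offline curve shifted by $L$ routes. Guaranteeing a factor of two takes $(2+o(1))L$ routes when $\mu$ is known, and $(3+o(1))L$ when it is not.

*Second*, an algorithm can have vanishing regret on the best possible basis and still remain a factor $\Omega(\sqrt L/\log L)$ above $V$.

*Third*, the extra basis is not a cost of noise. The proof of Theorem 4 allows the policy to learn the exact length of a route from its first probe.

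**Proof overview.** The hard network is a chain of bundles of parallel links, with routes prescribed by random templates. Using all templates gives a well-conditioned design, while Lemma 2 limits every small subset. This proves Theorem 3.

For Theorem 4, each template leaves a few bundles free, and the link parameters receive a Gaussian perturbation. Good routes must fill the free bundles nearly optimally. After almost $L$ routes have been opened, a small fraction of the parameter directions is still unknown. We show that almost all routes opened so far are then much lossier than the best ones. The policy has to build its design from the remaining routes, and Lemma 2 applies again. Appendix B gives the details.

## V. Case Study for Classical Network Tomography

### A. Analytical Case 1: Trees

Consider a tree with $L\ge3$ links whose internal nodes have degree at least three. All leaf-to-leaf paths are admissible. Break ties by adding $2^i\delta$ to the length of the $i$-th pendant link, with $\delta$ infinitesimal. The *greedy basis* $\mathcal B$ scans routes from most to least reliable and keeps those that increase the rank.

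An *exit* of an internal node is a path from it to a leaf. The node's *home link* is the first link of its shortest exit. A link that is no node's home link is a *crossing link*. An *element* is a crossing link or an internal node.

A path *sees* a crossing link if it contains that link. It sees an internal node if it passes through the node without using its home link. Let $P_x$ be the shortest route that sees element $x$.

For a crossing link $e$, let $\chi_e$ be its indicator vector. For an internal node $v$, let $\chi_v$ equal $-\frac12$ on its home link, $\frac12$ on its other links, and $0$ elsewhere. Then $q_m^\top\chi_x$ is $1$ if route $m$ sees $x$, and $0$ otherwise. Put
$$t_x=\sqrt{c_{P_x}}\,\|D\chi_x\|,\qquad S=\sum_{\text{crossing }e}t_e+3\sum_{\text{internal }v}t_v.$$

**Theorem 5.** *For every such tree and every $\mu$, the routes $P_x$ form the greedy basis, and*
$$\frac{S^2}{294}\le V\le V_{\mathcal B}\le S^2.$$
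*The allocation with weights proportional to $t_v$ on $P_v$ and to $t_e+\sum_{v:\,e\in P_v}t_v$ on $P_e$ has $F\le S^2$. These statements hold for every positive diagonal $D$ in (1).*

The proof is in Appendix C. We have not optimized the constant. Since $\mathcal B$ does not depend on $D$, the same basis serves every weighting of the links.

**Online version and complexity.** Using this allocation in Step 3 of Reroute gives ratio at most $294$ with $2L$ routes, by the proof of (3). On general networks, that budget admits no bound independent of $L$. Two passes over the tree find the shortest exit through each link of each internal node, together with any crossing link on it. The basis, the allocation and $S$ therefore take $O(L)$ operations.

### B. Stars with Identical Links

Take a star with $L$ divisible by three, common link parameter $\mu$, and $c=\mu^{-2}-1$. By symmetry and convexity, the uniform allocation on all pairs is optimal. It has
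$$J=\frac{(L-2)I+\mathbf 1\mathbf 1^\top}{c\binom L2},\qquad V=c\mu^2\,\frac{L^2(2L-3)}{4(L-2)}.$$

For any basis, $Q^{-1}$ is half-integral [1, Lemma 4]. Its column $\kappa$ for the route $\{i,j\}$ satisfies $\kappa_i+\kappa_j=1$. If $\|\kappa\|^2<3/4$, then $\kappa_i=\kappa_j=\frac12$ and all other entries vanish. No other basis route could then touch $i$ or $j$, and $Q$ would be singular.

So (2) gives $V_{\mathcal M}\ge\frac34c\mu^2L^2$ for every basis. Disjoint triangles attain this value, as in the theory of partial diallel crosses [15]. The best basis therefore loses exactly the factor $3(L-2)/(2L-3)$. For $39$ links, the star size simulated in [1], this is $1.48$.

## VI. Case Study for Quantum Network Tomography

Let link $\ell$ be a bit-flip channel with no-flip probability $\mu_\ell\in(\frac12,1)$. A unicast probe forwards $|0\rangle$ along a route and measures $\sigma_Z$ at its end. The outcome is $\pm1$, with mean $\nu_m=\prod_{\ell\in m}(2\mu_\ell-1)$.

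Set $\theta_\ell=-2\log(2\mu_\ell-1)$. The Fisher information for $\theta$ is
$$\frac{\nu_m^2}{4(1-\nu_m^2)}q_mq_m^\top=\frac{q_mq_m^\top}{4(e^{q_m^\top\theta}-1)}.$$
Since $|d\mu_\ell/d\theta_\ell|=(2\mu_\ell-1)/4$, the criterion is again (1), now with $D=\operatorname{diag}(\mu_\ell-\frac12)$.

**Theorems 3, 4 and 5 hold unchanged in this model.** The upper bounds and Theorem 5 allow any positive diagonal $D$, and the pilot estimate becomes $\hat\theta=-2Q^{-1}\log\hat\nu$. In Appendix B all $\theta_\ell$ tend to zero, so $D=(\frac12-o(1))I$ and the common factor cancels in every ratio. The only other property used there is that a probe's outcome distribution depends on $\theta$ through the route length alone.

## VII. Conclusion

With $\beta L$ routes, the worst-case efficiency of probe allocation tends to $1-1/\beta$ for known parameters. For unknown parameters it tends to $1-1/(\beta-1)$ when $\beta>2$, and to zero otherwise. On trees, a single greedy basis already has constant efficiency.

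We have not determined the exact growth of the loss for one basis, which lies between order $\sqrt L/\log L$ and $L$. Our hard networks also have prescribed route sets. Whether the same limits hold when every path between monitors is admissible remains open.

## Appendix A: Detailed Proof of Lemma 2

Here $C$ denotes constants that depend only on $\varepsilon$ and $K$.

**Step 1. A barrier for fixed weights.** Fix $n$ of the vectors and weights with sum at most $n$. Relabel them so that $0\le x_1\le\dots\le x_n$. Put
$$\Phi=\frac{(1-\varepsilon)d}{s},\qquad a_j=\frac{x_j\Phi}{1+x_j\Phi},\qquad \bar a=\frac{\Phi}{1+\Phi},\qquad\Delta=\frac{\varepsilon d}{2(1+\Phi)}.$$
Then $d-n\bar a=2\Delta$. From $1+\Phi\le n/s$ and $s\le d/\varepsilon$ we get
$$\Delta/\Phi\ge n\lambda,\qquad\Delta\ge s/C,\qquad\bar a\ge1/C.$$
The first $j$ weights have average at most one, so concavity gives $\sum_{i\le j}a_i\le j\bar a$.

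Let $\Sigma_j=\sum_{i\le j}x_iv_iv_i^\top$. Let $\lambda_j$ be the unique real number for which $R_j=(\Sigma_j+\lambda_jI)^{-1}$ is positive definite with trace $\Phi$. Thus $\Phi\lambda_0=d$. With $r_j=n-j+s$, consider the conditions
$$\text{(a)}\ \ \Phi\lambda_j\ge\Delta+(n-j)\bar a,\qquad\qquad\text{(b)}\ \ \operatorname{tr}R_j^2\ge\varepsilon^2\Phi^2/r_j.$$
Let $\tau$ be the first $j\ge0$ at which either fails, or $n$ if neither ever fails.

Suppose (a) holds at $\tau$. Then $\lambda_\tau\ge n\lambda$, and either $\tau=n$ or (b) fails. The matrix $\Sigma_n-\Sigma_\tau$ is positive semidefinite of rank at most $n-\tau$. By interlacing, adding it lowers the trace of the inverse by at most the sum of the $n-\tau$ largest eigenvalues of $R_\tau$. Hence
$$\operatorname{tr}(\Sigma_n+n\lambda I)^{-1}\ge\Phi-\sqrt{(n-\tau)\operatorname{tr}R_\tau^2}\ge(1-\varepsilon)\Phi.\tag{5}$$
It remains to bound the probability that (a) fails at $\tau$.

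**Step 2. One update.** Condition on $v_1,\dots,v_{j-1}$, and suppose $j\le\tau$. Write $R=R_{j-1}$ and $r=r_{j-1}$. Condition (a) gives $\|R\|\le1/\lambda_{j-1}\le C\Phi/r$. Together with (b), this yields
$$\frac{\|R\|}{\operatorname{tr}R}\le\frac Cr,\qquad\frac{\|R\|^2}{\operatorname{tr}R^2}\le\frac Cr,\qquad\frac{\|R\|\operatorname{tr}R}{\operatorname{tr}R^2}\le C.\tag{6}$$
Let $X=\|Rv_j\|^2/\operatorname{tr}R^2$ and $Y=\|R^{1/2}v_j\|^2/\Phi$. Both have mean one. By (6) and Condition 1,
$$X\le CY,\qquad\|\sqrt X-1\|_{\psi_2}+\|\sqrt Y-1\|_{\psi_2}\le C/\sqrt r.$$

Put $R'=(\Sigma_j+\lambda_{j-1}I)^{-1}$. Convexity in the shift and the Sherman–Morrison formula give
$$(\lambda_{j-1}-\lambda_j)\operatorname{tr}R'^2\le\Phi-\operatorname{tr}R'=\frac{x_jX\operatorname{tr}R^2}{1+x_j\Phi Y}.$$
Interlacing gives $\operatorname{tr}R'^2\ge\operatorname{tr}R^2-\|R\|^2\ge(1-C/r)\operatorname{tr}R^2$. Since $r\ge s$ is large,
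$$\Phi(\lambda_{j-1}-\lambda_j)\le Z+\frac Cr,\qquad\text{where }Z=\frac{x_j\Phi X}{1+x_j\Phi Y}\le C.$$

The definition of $Z$ rearranges to
$$Z-a_j=a_j(X-1)-a_jZ(Y-1).$$
As $Z$ is bounded, this implies
$$|Z-a_j|\le C\min\{1,|X-1|+|Y-1|\}\le C\big(|\sqrt X-1|+|\sqrt Y-1|\big).$$
So $\|Z-a_j\|_{\psi_2}\le C/\sqrt r$. The same identity and Cauchy–Schwarz give
$$|\mathbb EZ-a_j|=a_j\big|\mathbb E[(Z-a_j)(Y-1)]\big|\le C/r.$$
Consequently, for $j\le\tau$,
$$\Phi(\lambda_{j-1}-\lambda_j)\le a_j+\xi_j+C/r_{j-1}.\tag{7}$$
Here $\xi_j=(Z-\mathbb EZ)\mathbf 1\{j\le\tau\}$ are martingale differences. They are conditionally subgaussian with variance proxy $C/r_{j-1}$.

**Step 3. Summation.** If (a) fails at $\tau$, then $\Phi(\lambda_0-\lambda_\tau)>\Delta+\tau\bar a$. Since $\sum_j1/r_{j-1}\le C\log d$, summing (7) gives
$$\sum_j\xi_j>\Delta-C\log d\ge s/C.$$
By the subgaussian martingale inequality, this has probability at most $\exp(-s^2/(C\log d))$.

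**Step 4. All subsets and weights.** Given $\psi$, choose $n$ indices containing its support, and set $x_t=\varepsilon\lceil n\psi_t/\varepsilon\rceil/(1+\varepsilon)$. Then $\sum_tx_t\le n$ and
$$\sum_t\psi_tv_tv_t^\top+\lambda I\preceq\frac{1+\varepsilon}{n}(\Sigma_n+n\lambda I).$$
So (5) implies (4). There are at most $(N(n/\varepsilon+2))^n\le e^{Cd\log d}$ choices of indices and rounded weights. A union bound completes the proof when $C_0$ is large enough. ∎

## Appendix B: Detailed Proofs of Theorems 3 and 4

The upper bounds follow from Lemma 1 and (3). Below, asymptotic notation refers to $L\to\infty$ with all other constants fixed. "With high probability" means with probability $1-o(1)$.

### 1) The network

Fix an integer $k\ge16$, and put
$$\eta=k^{-1/2},\qquad p=\frac{1-2\eta}{k},\qquad b=\Big\lfloor\frac L{k+1}\Big\rfloor,\qquad d_0=bk.$$
Take a chain of $b$ bundles, each consisting of parallel links numbered $0,\dots,k$. Attach the remaining links, at most $k$ of them, as pendant links. The $d_0$ links numbered $1,\dots,k$ are *ordinary*. Every other link is by itself an admissible *short route*.

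Draw $N=\lceil b^{3/2}\rceil$ independent *templates* in $\{0,1,\dots,k,*\}^b$. Their letters are independent. Each of $1,\dots,k$ has probability $p$, and each of $0$ and $*$ has probability $\eta$. A *long route* of a template crosses the whole chain. In each bundle it uses the link named by the template, or any link if the letter is $*$.

Let $u_m\in\{0,1\}^{d_0}$ be the restriction of $q_m$ to the ordinary links. Let $\bar u_t$ be this vector for template $t$ with every $*$ replaced by $0$. It has mean $p\mathbf 1$. Its covariance is block diagonal with blocks $pI-p^2\mathbf 1\mathbf 1^\top$, whose eigenvalues are $p$ and $2\eta p$.

Let $z_t\in\{0,1\}^{b(k+1)}$ indicate the letters $1,\dots,k,*$ of template $t$. With high probability the templates have two properties:

- **(T1)** Every template contains $\eta b+O(b^{2/3})$ letters $*$.
- **(T2)** The empirical covariance of the $z_t$ is at least $(1-o(1))\operatorname{Cov}(z)$, and $\frac1N\sum_t(z_t-\mathbb Ez)(z_t-\mathbb Ez)^\top\preceq2I$.

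Property (T1) follows from Hoeffding's inequality. For (T2), use the matrix Chernoff bound [16]. For $N$ independent isotropic vectors in $\mathbb R^r$ with squared norms at most $B$, the empirical second moment is within $\delta\le1$ of $I$, except with probability $2re^{-\delta^2N/(3B)}$. Apply this to the whitened vectors $(1,z_t-\mathbb Ez)$, for which $r,B=O(b)$.

We will also use isotropic vectors $v_t=G\bar u_t$ with $\|G\|=O(1)$. Talagrand's inequality [17], in the vector form of [18], concerns independent random vectors, each supported on a set of diameter at most one. It states that a convex $1$-Lipschitz function of them deviates from its median by $x$ with probability at most $4e^{-x^2/4}$. Apply it to $\|Av_t\|$ as a function of the $b$ blocks of $\bar u_t$. Since $\mathbb E\|Av_t\|^2=\|A\|_F^2$, Condition 1 holds with $K=O(1)$.

In each proof below, we fix templates that satisfy (T1), (T2) and (4) for the relevant $v_t$ and $n$.

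**Lemma 6.** *Suppose $\max_\ell\theta_\ell=O(\log b/b)$. In each bundle, choose one link to replace $*$. Suppose the resulting $N$ long routes are admissible and have $c_m\le(1+o(1))\bar c$, where $\bar c=\Theta(b)$. Then*
$$V\le(1+\eta+o(1))\,\bar c\,d_0/p.$$

*Proof.* Let $\tilde u_t$ be the ordinary parts of these routes, with empirical mean $\tilde u$ and empirical covariance $\hat\Omega$. They are a fixed linear image of the $z_t$. So (T2) gives $\hat\Omega\succeq(1-o(1))\Omega$, where $\Omega$ is their population covariance.

A block of $\Omega^{-1}$ equals $\operatorname{diag}(1/p_a)+\mathbf 1\mathbf 1^\top/p_0$, where the link probabilities satisfy $p_a\ge p$ and $p_0\ge\eta$. Hence
$$\operatorname{tr}\Omega^{-1}\le d_0/p+d_0/\eta\le(1+\eta)d_0/p.$$

Put $\alpha_{i,a}=\theta_{i,a}-\theta_{i,0}$. Route $t$ has length $\sum_i\theta_{i,0}+\tilde u_t^\top\alpha$. Therefore $\alpha$ is the sum of these lengths weighted by the vectors $\hat\Omega^{-1}(\tilde u_t-\tilde u)/N$. By Cauchy–Schwarz, the norms of these vectors sum to at most $(\operatorname{tr}\hat\Omega^{-1})^{1/2}$.

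The short routes supply the rest of $\theta$, with coefficient vectors of norm at most $\sqrt{k+1}$. In particular, the admissible routes span $\mathbb R^L$. Multiplying all coefficients by $D$ gives a representation, and (2) yields
$$\sqrt V\le\big((1+\eta+o(1))\bar c\,d_0/p\big)^{1/2}+O\big(\sqrt{b\log b}\big).$$
The first term has order $b$ and absorbs the second. ∎

For the lower bounds, let $U$ have orthonormal columns supported on the ordinary links. We have $\operatorname{tr}J^{-1}\ge\operatorname{tr}(U^\top J^{-1}U)\ge\operatorname{tr}(U^\top JU)^{-1}$. So, when $\max_\ell\theta_\ell=o(1)$,
$$F(\mu;\phi)\ge(1-o(1))\operatorname{tr}\Big(\sum_{m\text{ long}}\frac{\phi_m}{c_m}U^\top u_mu_m^\top U\Big)^{-1}.\tag{8}$$

### 2) Lower bound of Theorem 3

If $M>L/\delta$, the claim follows from $\rho_{\rm off}\ge1$. Otherwise take $\varepsilon=\delta/8$, and choose $k$ so that $\eta\le\varepsilon$.

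Admit only the long routes in which every $*$ is replaced by $0$. Set all $\theta_\ell=\log b/b$, so that each long route has $c_m=\bar c=b-1$.

Let the columns of $U$ span $\mathbf 1^\perp\subset\mathbb R^{d_0}$, and let $d=d_0-1$. The vector $U^\top\bar u_t$ is centered, and its covariance $\Omega$ satisfies $2\eta pI\preceq\Omega\preceq pI$. Apply Lemma 2 with
$$v_t=\Omega^{-1/2}U^\top\bar u_t,\qquad s=M-L+2.$$

The incidence vector of a long route is an affine function of $u_m$. So the long routes span at most $d_0+1$ dimensions. A spanning set of $M$ routes must then contain at least $L-d_0-1$ short routes, and hence at most $n=d+s$ long routes. By (8), (4) and $\Omega\preceq pI$, every allocation on $M$ routes has
$$F\ge(1-3\varepsilon-o(1))\frac{\bar c}{p}\cdot\frac{dn}{s}.$$
We also have $n\ge(1-1/k-o(1))M$ and $s=(1+o(1))(M-L)$. Dividing by the bound of Lemma 6 gives a ratio of at least $(1-5\varepsilon-o(1))M/(M-L)$. The statement for $M=L$ follows by monotonicity in $M$. ∎

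### 3) Lower bound of Theorem 4

By monotonicity, assume $\beta\ge2$. Admit all long routes, and assign to each route $m$ one template $t(m)$ that generates it. We choose constants in this order: a small $\varepsilon$, then a large $k$, then a large $\Gamma$.

Let the columns of $U$ span the vectors on ordinary links that sum to zero in each bundle. Apply Lemma 2 with
$$d=b(k-1),\qquad v_t=p^{-1/2}U^\top\bar u_t,\qquad n=\lceil(\beta-1+2\varepsilon)d\rceil.$$
Here $s/n\ge\varepsilon$, so $\lambda\ge\varepsilon^3/2$ whatever the value of $k$.

Fix a policy and a horizon. Let $g$ be standard Gaussian on the ordinary links and zero elsewhere, and set
$$\theta=\frac{\log b}{b}\mathbf 1+\frac\Gamma b\,g.$$
With high probability, $\|g\|^2\le2d_0$ and all $\theta_\ell=(1+o(1))\log b/b>0$. To define the run for every $g$, truncate negative route lengths at zero. All estimates below are uniform in the policy and the horizon.

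**Step 1. The best routes.** For $y\in\mathbb R^{d_0}$, form $y^+$ by appending the entry $\min(0,y_{i,1},\dots,y_{i,k})$ to each bundle $i$. Then $z_t^\top y^+$ is the minimum of $u_m^\top y$ over the long routes of template $t$. Define
$$\Lambda(y)=(\mathbb Ez)^\top y^+=p\sum_{i,a}y_{i,a}+\eta\sum_i\min(0,y_{i,1},\dots,y_{i,k}).$$
Both $z_t^\top y^+$ and $\Lambda(y)$ are $\sqrt b$-Lipschitz in $y$.

Let $\omega=\eta\,\mathbb E\min(0,g_{1,1},\dots,g_{1,k})$. By Gaussian concentration and (T1), with high probability $\Lambda(g)$ and all the $z_t^\top g^+$ equal $\omega b+O(b^{2/3})$.

A long route has $c_m=b\exp(\Gamma u_m^\top g/b)-1$. With $\bar c=be^{\Gamma\omega}$, it follows that
$$c_m\ge(1-o(1))\bar c\qquad\text{for every long route.}\tag{9}$$
Replacing $*$ by the shortest link in each bundle gives $c_m=(1+o(1))\bar c$ for every template. So Lemma 6 applies.

**Step 2. What the policy has learned.** Call the first $\lfloor(1-\varepsilon)d_0\rfloor$ distinct long routes of the run *early*. If the run has fewer, all are early. Let $\Pi$ project onto the orthogonal complement of their vectors $u_m$ in $\mathbb R^{d_0}$. Put $\zeta=\Pi g$ and $\hat g=g-\zeta$.

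Generate probe outcomes from independent uniform variables. Condition on these variables and on the policy's randomness. Short routes do not depend on $g$. Each early route is therefore determined by the values $u_m^\top g$ of the preceding ones.

Reveal these values one at a time. Orthogonal components of a standard Gaussian are independent, so by induction the unrevealed component remains standard Gaussian on the remaining subspace. Given all revealed values, $\Pi$ and $\hat g$ are thus fixed and $\zeta\sim N(0,\Pi)$.

Since $\operatorname{tr}\Pi\ge\varepsilon d_0$, at least $\varepsilon b/2$ bundles contain a link on which $\zeta$ has variance at least $\varepsilon/2$. Suppose $\|\hat g\|^2\le2d_0$, which holds with high probability. Then at most $\varepsilon b/4$ bundles have an entry of $\hat g$ exceeding $H=\sqrt{8k/\varepsilon}$ in absolute value. So at least $\varepsilon b/4$ bundles have a link $a$ of large variance and no large entry.

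Consider one such bundle, with $\hat g_0=\zeta_0=0$. Let $a^*\in\{0,\dots,k\}$ minimize $\hat g$ there. For some $a'\in\{0,a\}$, the difference $\zeta_{a^*}-\zeta_{a'}$ has standard deviation at least $\sqrt{\varepsilon/8}$. Also,
$$\min_j(\hat g_j+\zeta_j)\le\hat g_{a^*}+\zeta_{a^*}-(\zeta_{a^*}-\zeta_{a'}-2H)_+.$$
The expected minimum is therefore below $\min_j\hat g_j$ by at least a positive constant depending only on $\varepsilon$ and $k$. In every other bundle it is at most $\min_j\hat g_j$, by concavity.

Hence the conditional mean of $\Lambda(g)$ is at most $\Lambda(\hat g)-3\gamma b$. The constant $\gamma=\gamma(\varepsilon,k)>0$ does not depend on $\Gamma$. Conditional Gaussian concentration and Step 1 now give, with high probability,
$$\Lambda(\hat g)\ge(\omega+2\gamma)b.\tag{10}$$

**Step 3. Early routes are wasted.** Call a template *exceptional* if $z_t^\top\hat g^+<\Lambda(\hat g)-\gamma b$. Since $\|\hat g^+\|^2\le4d_0$, property (T2) bounds the number of exceptional templates by $8Nd_0/(\gamma b)^2=O(\sqrt b)$.

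Call an early route *wasted* if its template is not exceptional. For such a route, (10) gives
$$u_m^\top g=u_m^\top\hat g\ge z_{t(m)}^\top\hat g^+\ge(\omega+\gamma)b.$$
Consequently
$$c_m\ge(1-o(1))e^{\gamma\Gamma}\bar c\qquad\text{for every wasted route.}\tag{11}$$
The other long routes of the run come from at most $\beta L-(1-\varepsilon)d_0+O(\sqrt b)$ templates. If $\varepsilon k>2\beta$, this number is at most $n$ for large $L$.

**Step 4. The remaining design.** Write $p^{-1/2}U^\top u_m=v_{t(m)}+w_m$. By (T1) and $b/p\le3d$,
$$\|w_m\|^2\le6\eta d,\qquad\|v_{t(m)}+w_m\|^2\le3d.$$
For wasted routes, use (11). For the other long routes, use (9) and
$$(v+w)(v+w)^\top\preceq(1+\varepsilon)(vv^\top+\varepsilon^{-1}ww^\top).$$
This gives
$$\frac{\bar c}{p}\,U^\top J(\phi_T)U\preceq(1+\varepsilon+o(1))(\Sigma+W).$$
Here $\Sigma=\sum_t\psi_tv_tv_t^\top$ has weights as in Lemma 2. The matrix $W$ is positive semidefinite, with
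$$\operatorname{tr}W\le(6\eta/\varepsilon+3e^{-\gamma\Gamma})d.$$

Choose $k$, and then $\Gamma$, so that the factor in parentheses is at most $\varepsilon^7/4\le\varepsilon\lambda^2$. The trace of the inverse is decreasing and convex, so
$$\operatorname{tr}(\Sigma+W)^{-1}\ge\operatorname{tr}(\Sigma+\lambda I)^{-1}-\lambda^{-2}\operatorname{tr}W\ge(1-4\varepsilon)\frac{dn}{s}.$$
Combining this with (8) and Lemma 6 shows that, with high probability,
$$\frac{F(\mu;\phi_T)}{V(\mu)}\ge\rho_\varepsilon:=(1-8\varepsilon)\frac{\beta-1+2\varepsilon}{\beta-2+2\varepsilon}.$$

**Step 5. A fixed parameter.** The failure probability is $o(1)$ uniformly in $T$. Apply the reverse Fatou lemma to the bounded functions
$$g\mapsto\mathbf 1\{\theta>0\}\,\mathbb P_\mu\big(F(\mu;\phi_T)\ge\rho_\varepsilon V(\mu)\big).$$
For every policy, it gives one $\mu\in(0,1)^L$ at which this probability has $\limsup_T$ at least $1-o(1)$. Hence $\liminf_L\rho_{\rm on}(L,\lfloor\beta L\rfloor)\ge\rho_\varepsilon$. Letting $\varepsilon\to0$ proves the theorem, including the case $\beta=2$. ∎

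## Appendix C: Detailed Proof of Theorem 5

**Step 1. The basis and its inverse.** Following a home link strictly decreases the distance to the nearest leaf. So each link is the home link of at most one node, and there are exactly $L$ elements.

Consider a shortest exit with a prescribed first link. At each later internal node, it either arrives by the home link or leaves by it. Suppose its first link is not the home link of its starting node. Then it traverses zero or more home links backwards, then exactly one crossing link, and then only home links forwards.

The route $P_v$ joins the two best exits of $v$ through distinct links other than its home link. So it sees $v$, exactly two crossing links, and nothing else. The route $P_e$ follows home links away from both ends of $e$, so it sees only $e$.

Define
$$\kappa_v=\chi_v,\qquad\kappa_e=\chi_e-\sum_{v:\,e\in P_v}\chi_v.$$
Then $q_{P_x}^\top\kappa_y=\mathbf 1\{x=y\}$. So the routes $P_x$ form a basis, and the $\kappa_x$ are the columns of its inverse measurement matrix.

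If $q_m^\top\kappa_x\ne0$, then $m$ sees $x$, or it sees a node $v$ such that $P_v$ sees $x$. In both cases $m$ is at least as long as $P_x$. Every route is thus a combination of basis routes no longer than itself. This identifies the basis as the greedy one.

**Step 2. Upper bound.** The vectors $h_{P_x}=D\kappa_x$ form a representation. If $e\in P_v$, then $c_{P_e}\le c_{P_v}$. Therefore
$$\sqrt{c_{P_v}}\,\|D\kappa_v\|=t_v,\qquad\sqrt{c_{P_e}}\,\|D\kappa_e\|\le t_e+\sum_{v:\,e\in P_v}t_v.$$
The right-hand sides sum to $S$. By the Gauss–Markov formula, the allocation proportional to them has $F\le S^2$.

**Step 3. A telescoping certificate.** Let $\mathcal S$ be a set of crossing links, or a set of pairwise nonadjacent internal nodes. The unit vectors $y_x=D\chi_x/\|D\chi_x\|$, for $x\in\mathcal S$, have disjoint supports. We construct vectors $f_x$ such that
$$\langle f_x,y_x\rangle=1,\qquad\Big\|\sum_{x\in\mathcal S:\ m\text{ sees }x}f_x\Big\|\le\sqrt6\quad\text{for every route }m.\tag{12}$$

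Root the tree at a leaf. Let $\pi(x)$ be the lowest element of $\mathcal S$ strictly above $x$ that is seen by the path from $x$ to the root. If there is none, read $y_{\pi(x)}$ as $0$. Call a node *upward* if its home link leads to its parent. Set
$$f_x=\begin{cases}y_x+y_{\pi(x)},&x\text{ is an upward node},\\y_x-y_{\pi(x)},&\text{otherwise}.\end{cases}$$
The first part of (12) follows from orthogonality.

A route with highest node $z$ consists of at most two ascending arms. On one arm, list the elements of $\mathcal S$ that it sees strictly below $z$ as $x_1,\dots,x_j$, from the bottom. None is upward, and $x_{i+1}=\pi(x_i)$. A nonempty list therefore contributes $y_{x_1}-y_{\pi(x_j)}$.

The bottom terms $y_{x_1}$ of the two arms are orthonormal, and they are orthogonal to all terms at or above $z$. So it suffices to show that the remaining terms sum to a vector of norm at most $2$. Let $i\le2$ be the number of nonempty lists. There are three cases.

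- If $z\notin\mathcal S$, or the route does not see $z$, there are at most two remaining terms, each of norm at most one.
- If the route sees $z\in\mathcal S$ and $z$ is not upward, then $\pi(x_j)=z$ on each nonempty list. Including $f_z$, the remainder is $(1-i)y_z-y_{\pi(z)}$.
- If the route sees $z\in\mathcal S$ and $z$ is upward, then $\pi(x_j)=\pi(z)$. The remainder is $y_z+(1-i)y_{\pi(z)}$.

In each case the norm is at most $2$, which proves (12).

**Step 4. Lower bound.** Let $(h_m)$ attain (2) for $\mathcal M=\mathcal P$. Then $D\chi_x=\sum_{m\text{ sees }x}h_m$. Take inner products with $f_x$, sum over $x$, and apply (12):
$$\sum_{x\in\mathcal S}\|D\chi_x\|\le\sqrt6\sum_{m\text{ sees some }x\in\mathcal S}\|h_m\|.$$
For each $\sigma>0$, apply this inequality to the subset $\{x\in\mathcal S:\sqrt{c_{P_x}}>\sigma\}$. Every route that sees an element of this subset has $\sqrt{c_m}>\sigma$. Integrating over $\sigma$ gives
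$$\sum_{x\in\mathcal S}t_x\le\sqrt6\sum_m\sqrt{c_m}\,\|h_m\|=\sqrt{6V}.$$
Use this for the crossing links and for the internal nodes in each of the two color classes of the tree. We obtain $S\le(1+3+3)\sqrt{6V}$, that is, $S^2\le294V$. ∎
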